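\documentclass[a4paper,11pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{babel,amsmath,amssymb,amsthm,enumitem,setspace}
\usepackage[sort,comma]{natbib}
\usepackage[small,bf]{titlesec}
\titlelabel{\thetitle.\hspace{0.5em}}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bl}{\bar\lambda}
\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{On optimality of prices in prediction markets}
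\author{Claude}
\date{Autonomous unpublished manuscript}

\onehalfspacing
\maketitle

\begin{abstract}
Suppose that $M$ agents repeatedly forecast a characteristic of the next outcome, and that one of them, it is not known which, is right.
For compact spaces of outcomes, forecasts and actions, we construct a market whose current price is as useful as the whole record of forecasts and outcomes, simultaneously for all continuous loss functions.
Namely, as $M\to\infty$, over a horizon which is infinite or proportional to $\ln M$, the two minimax losses have the same leading term, which we find.
For quadratic loss this holds uniformly in the horizon and in the characteristic.
When expectations are forecast, the market is parimutuel betting with full stakes.
When probabilities of finitely many exclusive events are forecast, this property characterizes parimutuel betting among continuous one-price markets, up to the returns at boundary prices.
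\end{abstract}

\section{Introduction}

An organization which needs forecasts from a group of people can run a prediction market and read the price.
It can also poll the same people, keep a record of their answers and of the outcomes, and process the record by an algorithm designed for the decision at hand.
The idea that a price conveys all that a decision maker needs goes back to \cite{Hayek45}, but in experiments well-processed polls have outperformed markets \citep{Atanasov17}.
\cite{BSZ24} proved that, in a repeated parimutuel market, the presence of an agent with correct forecasts, whose stakes stay bounded away from zero, makes the price converge to the conditional expectation of the outcome, whatever the other agents do; see also \cite{ST26}.
Thus a market can find the truth without being told who knows it.
This leaves open whether some other method would do the same job better.

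We show that, in the worst case and to first order, no method does.
In our model, $M$ agents forecast some characteristic of the next outcome, which need not be an expectation, and one of them is right.
Outcomes and forecasts lie in compact spaces.
We construct a self-financing market for such forecasts; for expectations it is the market of \cite{BSZ24} with full stakes.
Then we take any decision problem with a compact set of actions and a continuous loss, and compare two decision makers.
The first sees all the forecasts and outcomes so far, and the second sees only the current price.
As $M,T\to\infty$ with $T$ proportional to $\ln M$, the minimax loss of either of them over $T$ rounds is
\[
T\,D\Bigl(\frac{\ln M}{T}\Bigr)+o(T),
\]
where $D$ is given by a one-period variational problem.
The leading terms agree for the infinite horizon as well.
For quadratic loss, the ratio of the two minimax losses tends to one uniformly in $T$ and in the characteristic.
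The market does not depend on the decision problem, so one price serves all decision makers at once.

We also prove a converse.
Consider forecasts of finitely many exclusive events, and markets in which the price is a continuous aggregate of the forecasts which respects unanimity, while the return of an agent depends on the others only through the price.
If such a price is optimal for all decision problems over the infinite horizon, then it is the wealth-weighted mean of the forecasts, and the returns at interior prices are parimutuel with full stakes.
(All these statements concern worst-case expected loss.
We do not claim that the price is best in each particular environment, and we do not study strategic reporting.
The way in which a decision maker uses the price depends on the loss and on the ratio $\ln M/T$.)

Selection of accurate traders by wealth dynamics was studied by \cite{BlumeEasley92} and \cite{BottazziGiachini19}, among others, and \cite{BLP12} bounded the logarithmic regret of a market of Kelly bettors.
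In prediction with expert advice, sharp constants are known for many losses \citep{CesaBianchi97,HKW98,Vovk98}, but each is attained by weights built for that loss.
Forecasts which serve all decision makers, with regret of the optimal order in $T$, were studied by \cite{Kleinberg23}.
The closest results concern experts who specify convex sets of distributions on a finite space.
\cite{Wu23} bounded the number of classification errors in this setting, with a gap of order $\ln M$ between the upper and lower bounds.
\cite{AppelKosoy25} introduced a market of such experts whose odds approach every true set in the Hellinger distance, and turned the odds into decisions by the minimax method of \cite{Foster21}.
Their setting allows actions to affect outcomes, and their upper and lower bounds do not match.
Our upper bound follows the same plan with relative entropy in place of the Hellinger distance.
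Our lower bound uses random forecasts, as is usual for expert advice and in the theory of channel resolvability \citep{HanVerdu93}.
To our knowledge, the exact value, its attainment by one price for all losses, and the converse are new.

Section~\ref{sec:model} constructs the market.
Section~\ref{sec:main} proves the optimality of the price, first for general losses and then uniformly for quadratic loss, and establishes the converse.
Section~\ref{sec:ext} treats forecasts of expectations made in continuous time, without assuming that any agent is right.

\section{The model}
\label{sec:model}

For a compact metric space $E$, let $\PP(E)$ be the space of Borel probability measures on $E$ with the weak topology.
We write $\Delta^N$ for the simplex of probability vectors in $\R^N$ and $\KL(P\|Q)$ for the relative entropy.
Recall that the latter is jointly convex and lower semicontinuous.

Fix a probability space with a filtration $(\F_t)_{t\ge0}$ and an adapted sequence of outcomes $(Y_t)_{t\ge1}$ in a compact metric space $\Y$.
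Let $P_t\in\PP(\Y)$ be the conditional distribution of $Y_{t+1}$ given $\F_t$.

Forecasts are elements of a compact metric space $R$.
Their meaning is specified by a closed set $L\subset R\times\PP(\Y)$ with non-empty sections $L(r)$: the forecast $r$ made at time $t$ asserts that $P_t\in L(r)$.
We call $(R,L)$ a \emph{language}.
The main example is $L(r)=\Gamma^{-1}(r)$, where $\Gamma$ is a continuous characteristic defined on a closed class of distributions and $R$ is its range.
For $\Y=[0,1]$, this covers the mean, the variance, the whole distribution, and quantiles of distributions which dominate a fixed positive multiple of the Lebesgue measure.
Interval forecasts also fit the definition.

There are $M\ge2$ agents.
The strategy of agent $m$ is an arbitrary adapted sequence $(r_t^m)_{t\ge0}$ in $R$.
Agent $j$ is \emph{right} if $P_t\in L(r_t^j)$ a.s.\ for all $t$.

Let $C(r)$ be the closed convex hull of $L(r)$, that is, the set of mixtures $\int P\,\zeta(dP)$ with $\zeta\in\PP(L(r))$.
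Passing to weak limits of the mixing measures shows that $C$ has a closed graph.
Hence the function
\[
K(r,Q)=\min_{P\in C(r)}\KL(P\|Q)\in[0,\infty]
\]
is lower semicontinuous on $R\times\PP(\Y)$.
By a \emph{prior} we mean a finitely supported distribution $\pi$ on $R$.
Put
\begin{equation}
\label{I}
I(\pi)=\min_{Q\in\PP(\Y)}\sum_r\pi(r)K(r,Q),
\end{equation}
and call any minimizer a \emph{price} for $\pi$.
For arbitrary $P_r\in\PP(\Y)$ and $\bar P=\sum_r\pi(r)P_r$, we have
\begin{equation}
\label{compensation}
\sum_r\pi(r)\KL(P_r\|Q)=\sum_r\pi(r)\KL(P_r\|\bar P)+\KL(\bar P\|Q),
\end{equation}
and $\KL(P_r\|\bar P)\le-\ln\pi(r)$.
So $I(\pi)$ is finite, and if $Q$ is a price and $P_r\in C(r)$ attain $K(r,Q)$, then
\begin{equation}
\label{clearing}
Q=\sum_r\pi(r)P_r.
\end{equation}
In other words, $I(\pi)$ is the least mutual information between a forecast with distribution $\pi$ and an outcome for which this forecast is right.

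The agents start with wealth $W_0^m=1/M$.
In each round, the operator collects the forecasts, announces a price $Q_t$, and assigns to each agent a return function $e_t^m\colon\Y\to[0,\infty)$.
The wealth then changes according to
\[
W_{t+1}^m=W_t^m\,e_t^m(Y_{t+1}).
\]

\begin{definition}
A \emph{market of precision} $\theta\in(0,1]$ assigns to each wealth vector $w\in\Delta^M$ and forecasts $r^1,\dots,r^M$ a price $Q$ for the prior $\sum_m w^m\delta_{r^m}$ and returns $e^m(y)\ge0$, which are Borel functions of all their arguments, so that
\begin{gather}
\sum_{m=1}^M w^me^m(y)=1\quad\text{for all }y\in\Y,\label{budget}\\
\int\ln e^m\,dP\ge\theta K(r^m,Q)\quad\text{whenever }w^m>0\text{ and }P\in C(r^m).\label{growth}
\end{gather}
\end{definition}

\begin{proposition}
For every language, every $M$ and every $\theta\in(0,1)$, there exists a market of precision $\theta$.
\end{proposition}

\begin{proof}
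We give the return $1$ to agents without wealth and disregard them, so assume that all $w^m>0$.
A lower semicontinuous function minimized over a compact metric space has a Borel minimizer \citep[Proposition~7.33]{BertsekasShreve78}.
This gives the price $Q$.
Put $K^m=K(r^m,Q)<\infty$, and let $P_*^m\in C(r^m)$ attain it.
If all $K^m=0$, take $e^m\equiv1$.
Suppose that this is not so.

Let $\mathcal H$ be the compact convex set of distributions on $\{1,\dots,M\}\times\Y$ of the form $H=(v^mP^m)_{m\le M}$ with $v\in\Delta^M$ and $P^m\in C(r^m)$.
Denote $\bar H=\sum_m v^mP^m$ and consider the convex lower semicontinuous function\footnote{A function of this form underlies the algorithmic information ratio of \cite{XuZeevi23}.}
\[
F(H)=\KL(H\|w\otimes\bar H)=\KL(v\|w)+\sum_m v^m\KL(P^m\|\bar H).
\]
If $v=w$, then $F(H)\ge\sum_m w^mK^m>0$ by the definition of a price.
If $v\ne w$, then $F(H)\ge\KL(v\|w)>0$.
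Hence $\min_{\mathcal H}F>0$.

Let us show that
\begin{equation}
\label{tangent}
F(H)\ge\sum_m v^mK^m\quad\text{for all }H\in\mathcal H.
\end{equation}
For small $s>0$, put $v_s=(w-sv)/(1-s)\in\Delta^M$ and $H_s=(v_s^mP_*^m)_{m\le M}$.
Since $\KL(v_s\|w)=O(s^2)$, identity \eqref{compensation} gives $F(H_s)\le\sum_m v_s^mK^m+O(s^2)$.
The first marginal of $sH+(1-s)H_s$ is $w$, so
\[
\sum_m w^mK^m\le F(sH+(1-s)H_s)\le sF(H)+\sum_m(w^m-sv^m)K^m+O(s^2).
\]
Cancelling $\sum_m w^mK^m$, dividing by $s$ and letting $s\to0$, we obtain \eqref{tangent}.

Let $\Phi$ be the convex set of continuous maps $f\colon\Y\to\R^M$ with $\sum_m w^m\exp f^m\le1$.
For $H\in\mathcal H$, the densities $g^m=d(v^mP^m)/d\bar H$ form a map $g\colon\Y\to\Delta^M$, and $F(H)=\int\sum_m g^m\ln(g^m/w^m)\,d\bar H$.
Choose continuous $g_k\colon\Y\to\Delta^M$ converging to $g$ $\bar H$-a.e.
The maps with components $\ln((1-\delta)g_k^m/w^m+\delta)$ belong to $\Phi$.
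Letting $k\to\infty$ and then $\delta\to0$, we find
\[
\sup_{f\in\Phi}\sum_m v^m\int f^m\,dP^m\ge F(H).
\]
By the minimax theorem and \eqref{tangent},
\[
\sup_{f\in\Phi}\min_{H\in\mathcal H}\sum_m v^m\int(f^m-\theta K^m)\,dP^m\ge(1-\theta)\min_{\mathcal H}F>0.
\]
Thus, for some $f\in\Phi$, the returns $e^m=\exp f^m/\sum_k w^k\exp f^k\ge\exp f^m$ satisfy \eqref{budget} and satisfy \eqref{growth} with a positive margin.

Because of the margin, the same formula gives admissible returns for some $f$ in a fixed sequence which is uniformly dense among the continuous maps $\Y\to\R^M$.
Take the first such $f$.
This choice is Borel, since for fixed $f$ the minimum of $\int\ln e^m\,dP$ over $C(r^m)$ is lower semicontinuous in $(w,r^m)$.
\end{proof}

\begin{proposition}
\label{prop:survival}
If agent $j$ is right, then, in a market of precision $\theta$ and for any strategies of the other agents, $\lim_{t\to\infty}W_t^j>0$ a.s.\ and
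\[
\E\sum_{t=0}^\infty K(r_t^j,Q_t)\le\frac{\ln M}{\theta}.
\]
\end{proposition}

\begin{proof}
By \eqref{budget} and \eqref{growth}, we have $\ln W_t^j\le0$ and $\E(\ln W_{t+1}^j\mid\F_t)\ge\ln W_t^j+\theta K(r_t^j,Q_t)$.
By induction, $\ln W_t^j$ is integrable.
Being a non-positive submartingale, it has a finite limit.
It remains to take expectations and sum over $t$.
\end{proof}

\begin{remark}
\label{rem:equilibrium}
For a bounded function $e\ge0$ and any distributions $P$ and $Q'$, Jensen's inequality gives
\begin{equation}
\label{DV}
\int\ln e\,dP\le\KL(P\|Q')+\int e\,dQ'-1.
\end{equation}
So an agent who knows only that $P_t\in C(r)$ and buys a payoff at prices $Q$ cannot guarantee a logarithmic growth rate above $K(r,Q)$.
This is the well-known relation between entropy projections and robust logarithmic betting \citep{Csiszar75,GrunwaldDawid04}.
Conditions \eqref{budget} and \eqref{growth} say that the market clears and each agent is guaranteed the fraction $\theta$ of this rate.
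Averaging \eqref{DV} over the agents also shows that any $Q$ for which these conditions hold with $\theta=1$ is automatically a price.
\end{remark}

\begin{remark}
\label{rem:means}
Let $\Y=R=\Delta^N$, and let $L(r)$ consist of the distributions with mean $r$.
Denote by $Q^p$ the distribution on the vertices of the simplex with mean $p$.
Then $K(r,Q^p)=\KL(r\|p)$.
Put
\begin{equation}
\label{parimutuel}
p=\sum_m w^mr^m,\qquad e^m(y)=\sum_{i=1}^N y^i\,\frac{r^{mi}}{p^i},
\end{equation}
where a ratio with $p^i=0$ is replaced by $1$.
Condition \eqref{budget} is clear, and \eqref{growth} holds with $Q=Q^p$ and $\theta=1$ by the concavity of the logarithm.
By Remark~\ref{rem:equilibrium}, this is a market of precision $1$.
It is the parimutuel market of \cite{BSZ24} in which every agent stakes the whole wealth.
In particular, $I(\pi)=\sum_r\pi(r)\KL(r\|\bar r)$, where $\bar r$ is the mean of $\pi$.
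All of this remains true if $\Y$ consists of the vertices only.
\end{remark}

\section{Main results}
\label{sec:main}

\subsection{The general case}

A \emph{decision problem} consists of a compact metric space of actions $A$ and a continuous function $\ell\colon A\times R\to[0,\infty)$.
Here $\ell(a,r)$ is the loss from action $a$ when the right agent forecasts $r$.
If $L(r)=\Gamma^{-1}(r)$, the loss at time $t$ is $\ell(a,\Gamma(P_t))$.
Actions do not affect outcomes.
For a randomized action $\alpha\in\PP(A)$, put $\ell(\alpha,r)=\int\ell(a,r)\,\alpha(da)$.
By \emph{quadratic loss} we mean the case when $R\subset\R^d$, the set $A$ is the convex hull of $R$, and $\ell(a,r)=\|a-r\|^2$.

A \emph{rule} chooses $\alpha_t\in\PP(A)$ as a Borel function of the forecasts $r_s^m$ and outcomes $Y_s$ with $s\le t$, $m\le M$.
A \emph{price rule} is a rule of the form $\alpha_t=\varphi(Q_t)$, where $\varphi$ is Borel and does not depend on $t$.
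An \emph{environment} consists of a filtered probability space, outcomes, $M$ strategies, and the number $j$ of an agent who is right.
For $T\le\infty$, define the minimax loss
\[
V(M,T)=\inf_{\text{rules}}\ \sup_{\text{environments}}\E\sum_{0\le t<T}\ell(\alpha_t,r_t^j).
\]
Let $V^\circ(M,T)$ be the same quantity with the infimum taken over price rules.
Clearly, $V\le V^\circ$.

For a prior $\pi$, let $B(\pi)=\min_a\sum_r\pi(r)\ell(a,r)$ be its Bayes loss.
A \emph{mixed prior} is a finite family of priors $\pi_k$ with probabilities $\gamma_k$.
For such a family, denote $\bar B=\sum_k\gamma_kB(\pi_k)$ and $\bar I=\sum_k\gamma_kI(\pi_k)$.
Define
\[
D(x)=\sup\{\bar B:\bar I\le x\},\quad x\ge0,\qquad\qquad\kappa=\sup_{x>0}\frac{D(x)}{x}\in[0,\infty].
\]
Since $I$ vanishes on point masses, $D$ is well defined.
It is non-negative, bounded, non-decreasing and concave, and hence continuous on $(0,\infty)$.

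\begin{theorem}
\label{th1}
Fix a language and, for each $M$, a market of precision $\theta_M$.
Then the following holds for every decision problem.

\smallskip
1) For all $M\ge2$ and finite $T\ge1$,
\[
V^\circ(M,T)\le\frac{T}{\theta_M}\,D\Bigl(\frac{\ln M}{T}\Bigr),\qquad V^\circ(M,\infty)\le\frac{\kappa\ln M}{\theta_M}.
\]

2) Suppose that $\theta_M\to1$.
If $M,T\to\infty$ so that $\ln M/T\to\rho\in(0,\infty)$, then
\[
\lim\frac{V(M,T)}{T}=\lim\frac{V^\circ(M,T)}{T}=D(\rho).
\]
Moreover,
\[
\lim_{M\to\infty}\frac{V(M,\infty)}{\ln M}=\lim_{M\to\infty}\frac{V^\circ(M,\infty)}{\ln M}=\kappa.
\]
\end{theorem}

One can take $\theta_M=1-1/M$ in every language and $\theta_M=1$ for expectations.
The proof uses two lemmas.
The first converts a price into an action.

\begin{lemma}
\label{lem:upper}
Let $c_0,c_1\in[0,\infty)$ be such that $B(\pi)\le c_0+c_1I(\pi)$ for all priors $\pi$.
Then there is a Borel map $\varphi\colon\PP(\Y)\to\PP(A)$ such that, with the convention $0\cdot\infty=0$,
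\begin{equation}
\label{decode}
\ell(\varphi(Q),r)\le c_0+c_1K(r,Q)\quad\text{for all }r\text{ and }Q.
\end{equation}
\end{lemma}

\begin{proof}
Fix $Q$ and a finite set of forecasts $r$ for which $c_1K(r,Q)<\infty$.
Let $\pi$ range over the priors on this set.
By the minimax theorem and \eqref{I},
\[
\min_{\alpha\in\PP(A)}\max_\pi\sum_r\pi(r)\bigl(\ell(\alpha,r)-c_1K(r,Q)\bigr)\le\max_\pi\bigl(B(\pi)-c_1I(\pi)\bigr)\le c_0.
\]
So the closed sets $\{\alpha:\ell(\alpha,r)\le c_0+c_1K(r,Q)\}$, $r\in R$, have the finite intersection property.
Their intersection $\mathcal A(Q)$ is therefore non-empty and compact.
The function $\max_r(\ell(\alpha,r)-c_1K(r,Q))$ is upper semicontinuous in $(Q,\alpha)$, so the graph of $\mathcal A$ is Borel.
A Borel subset of a product of Polish spaces with non-empty compact sections admits a Borel selection \citep[Theorem~18.18]{Kechris95}.
This gives $\varphi$.
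\end{proof}

The second lemma shows that the record is almost useless until the outcomes have carried about $\ln M$ units of information on who is right.

\begin{lemma}
\label{lem:lower}
Consider a mixed prior in which every non-zero probability $\pi_k(r)$ is at least $1/n$.
Let $\epsilon\in(0,1)$ and suppose that
\begin{equation}
\label{rate}
(1+\epsilon)\,n^\epsilon\,T\bar I\le(1-\epsilon)\ln M.
\end{equation}
Put $\eta=M^{-\epsilon^2/(1+\epsilon)}$.
Then $V(M,T)\ge(1-n\sqrt\eta)\,T\bar B$.
For quadratic loss, $V(M,T)\ge(1-\eta)\,T\bar B$.
\end{lemma}

\begin{proof}
Let $Q_{(k)}$ be a price for $\pi_k$, and let $P_{k,r}\in C(r)$ attain $K(r,Q_{(k)})$ for $r$ in the support of $\pi_k$.
By \eqref{clearing}, the densities $z_k(r,\cdot)=dP_{k,r}/dQ_{(k)}$ exist and can be taken not to exceed $n$.

Draw a number $J$ uniformly from $\{1,\dots,M\}$.
In round $t$, independently of $J$ and of the past, draw an index $k_t$ with distribution $\gamma$, and then draw the forecasts $r_t^1,\dots,r_t^M$ independently from $\pi_{k_t}$.
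Next, draw $P_t$ from a mixing measure on $L(r_t^J)$ which represents $P_{k_t,r_t^J}$.
Finally, draw $Y_{t+1}$ from $P_t$.
Let $\F_t$ be generated by everything drawn before $Y_{t+1}$.
Conditionally on $J=j$, this is an environment in which agent $j$ is right.
So it is enough to bound $\E\,\ell(\alpha_t,r_t^J)$ from below for every rule and every $t<T$.

Let $\G_t$ be generated by the variables $k_s$, $r_s^m$, $Y_{s+1}$ with $s<t$, $m\le M$.
Put
\[
Z_t^m=\prod_{s<t}z_{k_s}(r_s^m,Y_{s+1}),\qquad\bar Z_t=\frac1M\sum_{m=1}^MZ_t^m.
\]
Consider the reference law of these variables under which $Y_{s+1}$ is drawn from $Q_{(k_s)}$ regardless of the forecasts.
With respect to it, their law given $J=m$ has density $Z_t^m$, and their unconditional law has density $\bar Z_t$.
Hence
\[
q_t^m:=\P(J=m\mid\G_t)=\frac{Z_t^m}{M\bar Z_t},\qquad\E\frac1{\bar Z_t}\le1.
\]

For $z\in[0,n]$, we have
\[
z^{1+\epsilon}-1-(1+\epsilon)(z-1)\le\epsilon(1+\epsilon)n^\epsilon(z\ln z-z+1).
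\]
Indeed, both sides vanish at $z=1$ together with their first derivatives, and the second derivatives are $\epsilon(1+\epsilon)z^\epsilon/z$ and $\epsilon(1+\epsilon)n^\epsilon/z$.
The factors of $Z_t^J$ are independent and identically distributed.
Integrating the above inequality and using \eqref{rate}, we obtain
\[
\E(Z_t^J)^\epsilon=\Bigl(\sum_{k,r}\gamma_k\pi_k(r)\int z_k(r,y)^{1+\epsilon}\,Q_{(k)}(dy)\Bigr)^t\le\bigl(1+\epsilon(1+\epsilon)n^\epsilon\bar I\bigr)^t\le M^{\epsilon(1-\epsilon)}.
\]
Since $q_t^J\le1$, H\"older's inequality gives
\begin{equation}
\label{diffuse}
\E\sum_m(q_t^m)^2=\E q_t^J\le\E(q_t^J)^{\frac{\epsilon}{1+\epsilon}}\le\Bigl(\frac{\E(Z_t^J)^\epsilon}{M^\epsilon}\Bigr)^{\frac1{1+\epsilon}}\Bigl(\E\frac1{\bar Z_t}\Bigr)^{\frac{\epsilon}{1+\epsilon}}\le\eta.
\end{equation}

The index $k_t$ and the current forecasts are independent of $J$ and $\G_t$.
Therefore, given them and $\G_t$, the forecast $r_t^J$ has distribution $\hat\pi=\sum_m q_t^m\delta_{r_t^m}$.
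The action $\alpha_t$ is a function of this information, so $\E\,\ell(\alpha_t,r_t^J)\ge\E B(\hat\pi)$.

Now condition on $\G_t$ and $k_t=k$, and denote $\sigma^2=\sum_m(q_t^m)^2$.
For each of the at most $n$ points $r$ in the support of $\pi_k$, the ratio $\hat\pi(r)/\pi_k(r)$ has mean $1$ and variance at most $n\sigma^2$.
Hence the expectation of the smallest ratio is at least $1-n\sigma$.
Since $\ell\ge0$, we have $B(\hat\pi)\ge B(\pi_k)\min_r\hat\pi(r)/\pi_k(r)$.
Averaging and using \eqref{diffuse}, we obtain $\E B(\hat\pi)\ge(1-n\sqrt\eta)\bar B$.

For quadratic loss, $B$ is the variance, so $B(\hat\pi)=\frac12\sum_{m,l}q_t^mq_t^l\|r_t^m-r_t^l\|^2$.
Its conditional expectation equals $(1-\sigma^2)B(\pi_k)$, and \eqref{diffuse} gives $\E B(\hat\pi)\ge(1-\eta)\bar B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
1) Let $x\mapsto c_0+c_1x$ be a supporting line of the concave function $D$ at the point $\ln M/T$.
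Then $c_0,c_1\ge0$, and $B(\pi)\le D(I(\pi))\le c_0+c_1I(\pi)$ for every prior.
By Proposition~\ref{prop:survival}, the price rule from Lemma~\ref{lem:upper} satisfies, in every environment,
\[
\E\sum_{t<T}\ell(\varphi(Q_t),r_t^j)\le c_0T+\frac{c_1\ln M}{\theta_M}\le\frac{T}{\theta_M}\,D\Bigl(\frac{\ln M}{T}\Bigr).
\]
For $T=\infty$ and $\kappa<\infty$, use $c_0=0$ and $c_1=\kappa$.

\medskip
2) In view of the first claim, only lower bounds for $V$ are needed.
Fix $x\in(0,\rho)$ and a mixed prior with $\bar I\le x$.
Choose $n$ as in Lemma~\ref{lem:lower}, and then $\epsilon$ so small that $(1+\epsilon)n^\epsilon x<(1-\epsilon)\rho$.
Condition \eqref{rate} eventually holds, and $\eta\to0$.
Hence $\liminf V(M,T)/T\ge\bar B$.
Taking the supremum over mixed priors and letting $x\uparrow\rho$, we obtain $\liminf V(M,T)/T\ge D(\rho)$.

Finally, $V(M,\infty)\ge V(M,\lceil\rho^{-1}\ln M\rceil)$, so $\liminf V(M,\infty)/\ln M\ge D(\rho)/\rho$ for every $\rho>0$.
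\end{proof}

\begin{remark}
If the sets $L(r)$ are convex, one can take $P_t=P_{k_t,r_t^J}$ in Lemma~\ref{lem:lower}.
The proof allows the rule to know $k_t$.
So the lower bound remains valid if each agent discloses to the decision maker a complete predictive distribution, and that of the right agent is the true one.
\end{remark}

\begin{remark}
Let us compute two examples with $\Y=A=\{0,1\}$.
Denote by $h$ the binary entropy and by $h^{-1}$ the inverse of its restriction to $[0,1/2]$.

Let $r\in[0,1]$ be the probability of the outcome $1$, and let $\ell(a,r)=|a-r|-\min(r,1-r)$ be the regret of guessing $a$.
For a prior with mean $\bar r$, put $u=\min(\bar r,1-\bar r)$.
The concavity of $h$ gives $I(\pi)\ge h(u)-h(u-B(\pi))\ge\ln2-h(1/2-B(\pi))$, with equalities for symmetric two-point priors.
Hence $D(x)=1/2-h^{-1}((\ln2-x)^+)$.
This is equivalent to $\sqrt{x/2}$ as $x\to0$, in agreement with the classical regret $\sqrt{(T/2)\ln M}$ of \cite{CesaBianchi97}.

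Now let $r\in\{0,1\}$ assert that the outcome differs from $r$ with probability at most $\beta<1/2$, and let $\ell(a,r)=|a-r|$.
The function $I$ is concave, vanishes on point masses, and equals $\ln2-h(\beta)$ at the uniform prior.
Since $B(\pi)=\min(\pi(0),\pi(1))$, we obtain
\[
V(M,\infty)\sim\frac{\ln M}{2(\ln2-h(\beta))}.
\]
For this problem, \cite{BenDavid09} proved the upper bound $\ln M/(1-2\sqrt{\beta(1-\beta)})$.
\end{remark}

\subsection{The case of quadratic loss}

In Theorem~\ref{th1} the language is fixed, and a finite horizon is tied to $\ln M$.
For quadratic loss both restrictions can be removed.
Define
\[
c_M=\sup_{n\ge2,\ 0<\epsilon<1}\Bigl(1-\frac1n\Bigr)\frac{1-\epsilon}{(1+\epsilon)n^\epsilon}\Bigl(1-M^{-\epsilon^2/(1+\epsilon)}\Bigr),
\]
where $n$ is an integer.
These numbers are positive and non-decreasing in $M\ge2$.
Letting $M\to\infty$, then $\epsilon\to0$, and then $n\to\infty$, we see that $c_M\to1$.

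\begin{theorem}
\label{th2}
For quadratic loss, every dimension $d$, every language with $R\subset\R^d$, every market of precision $\theta$, and all $M\ge2$ and finite $T\ge1$,
\[
c_M\,T D\Bigl(\frac{\ln M}{T}\Bigr)\le V(M,T)\le V^\circ(M,T)\le\frac{T}{\theta}\,D\Bigl(\frac{\ln M}{T}\Bigr).
\]
\end{theorem}

\begin{proof}
Only the first inequality needs a proof.
Fix $n$ and $\epsilon$, put $u=(1-\epsilon)/((1+\epsilon)n^\epsilon)$, and take a mixed prior with $\bar I\le u\ln M/T$.
Replace each $\pi_k$ by the empirical distribution $\tilde\pi_k$ of $n$ independent draws from it.
There are finitely many possible results, so we obtain a new mixed prior, in which all non-zero probabilities are at least $1/n$.
If $Q$ is a price for $\pi_k$, then
\[
\E I(\tilde\pi_k)\le\E\sum_r\tilde\pi_k(r)K(r,Q)=I(\pi_k),\qquad\E B(\tilde\pi_k)=\Bigl(1-\frac1n\Bigr)B(\pi_k).
\]
Thus the new mixed prior satisfies \eqref{rate}.
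By Lemma~\ref{lem:lower}, $V(M,T)\ge(1-\eta)(1-1/n)T\bar B$, where $\bar B$ refers to the original mixed prior.
The supremum of $\bar B$ is $D(u\ln M/T)$, which is at least $uD(\ln M/T)$ because $D$ is concave and non-negative.
It remains to take the supremum over $n$ and $\epsilon$.
\end{proof}

In particular, for fixed $M$, price rules achieve the optimal rate in $T$ for every characteristic, and the minimax error per round vanishes if and only if $D(0+)=0$.
This condition can fail.
If only the variance of an outcome in $[0,1]$ is forecast, then $L(0)$ consists of the point masses, so $C(0)=\PP(\Y)$ and $D(0)>0$.
Hence no rule can extract the variance from forecasts of the variance alone, although \cite{BSZ24} recover it from forecasts of two moments.

\subsection{The case of finitely many events}

We now show that the optimality of the price determines the mechanism.
Let $\Y=\{1,\dots,N\}$, $R=\Delta^N$ and $L(r)=\{r\}$.

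\begin{definition}
A \emph{continuous one-price market} consists of a map $S$ from priors to $\Delta^N$ and a Borel function $e\colon\Delta^N\times\Delta^N\times\Y\to[0,\infty)$, both independent of $M$, such that
\begin{enumerate}[label=(\alph*),itemsep=0mm,topsep=1mm,leftmargin=*]
\item $S$ is weakly continuous and $S(\delta_r)=r$ for all $r$;
\item $\sum_r\xi(r)\,e(r,S(\xi),y)=1$ for every prior $\xi$ and every $y$.
\end{enumerate}
In this market, $p_t=S(\sum_mW_t^m\delta_{r_t^m})$ and $W_{t+1}^m=W_t^m\,e(r_t^m,p_t,Y_{t+1})$, with $W_0^m=1/M$.
\end{definition}

For example, the market of \cite{BSZ24} in which all agents stake a common fraction $\nu$ of their wealth belongs to this class.
In it, $S(\xi)$ is the mean of $\xi$ and $e(r,p,y)=1-\nu+\nu r(y)/p(y)$, with the same convention as in \eqref{parimutuel}.

Let $U(M)$ be the minimax loss over the infinite horizon of the rules $\alpha_t=\varphi(p_t)$.
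We say that the price is \emph{optimal} if $\limsup_{M\to\infty}U(M)/\ln M\le\kappa$ for every decision problem.
By Theorem~\ref{th1}, a smaller limit is impossible.

\begin{theorem}
\label{th3}
The parimutuel market with $\nu=1$ has an optimal price.
Conversely, if a continuous one-price market has an optimal price, then $S(\xi)$ is the mean of $\xi$ for every prior $\xi$, and
\[
e(r,p,y)=\frac{r(y)}{p(y)}
\]
for all $r$, all $y$, and all $p$ with positive coordinates.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{th1} and Remark~\ref{rem:means}.
To prove the converse, fix $p$ with positive coordinates.

First we show that the other agents can conceal a poor agent.
Choose $\delta>0$ so that the closed ball $O$ of radius $\delta$ around $p$, taken in the affine hull of $\Delta^N$, lies in $\Delta^N$.
By (a) and uniform continuity, there is $w_0\in(0,1)$ such that $\|S(w\delta_r+(1-w)\delta_{r'})-r'\|\le\delta$ for all $w\le w_0$ and $r,r'\in\Delta^N$.
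Then $r'\mapsto p+r'-S(w\delta_r+(1-w)\delta_{r'})$ maps $O$ into itself.
By Brouwer's theorem, for every $w\in[0,w_0]$ and every $r$ there is $r'=r'(w,r)$ such that
\begin{equation}
\label{mask}
S(w\delta_r+(1-w)\delta_{r'})=p.
\end{equation}

Put $g(r)=\sum_yr(y)\ln e(r,p,y)\in[-\infty,\infty)$.
We claim that
\begin{equation}
\label{mustgrow}
\sum_r\pi(r)g(r)\ge I(\pi)\quad\text{whenever }I(\pi)>0.
\end{equation}
Let $M>1/w_0$.
Consider the environment in which each $r_t^1$ is drawn from $\pi$ independently of the past, and $Y_{t+1}$ is drawn from $r_t^1$.
Before the moment $\tau=\inf\{t:W_t^1>w_0\}$, let all the other agents forecast $r'(W_t^1,r_t^1)$; afterwards, let them forecast $p$.
These strategies are measurable, as only finitely many histories are possible at each time.
On the event $\{t<\tau\}$, which is independent of $r_t^1$, we have $p_t=p$.
Therefore $U(M)\ge B(\pi)\,\E\tau$ for every decision problem.

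Take $A=\Delta^N$.
Being lower semicontinuous, $\KL(r\|a)$ is the limit of a non-decreasing sequence of continuous losses $\ell_k(a,r)\ge0$.
Their Bayes losses satisfy $B_k\le I$, so each of these problems has $\kappa\le1$.
By the compactness of $A$, we have $B_k(\pi)\uparrow I(\pi)$.
Fix $k$ with $B_k(\pi)>0$.
The optimality of the price gives
\[
B_k(\pi)\,\E\tau\le(1+o(1))\ln M.
\]
In particular, $\E\tau<\infty$ for large $M$.
Up to the moment $\tau$, the sequence $\ln W_t^1$ is a random walk with steps $\ln e(r_t^1,p,Y_{t+1})$.
The steps take finitely many values and are a.s.\ finite, since otherwise agent~1 would be ruined in the first round with positive probability.
By Wald's identity,
\[
\E\tau\cdot\sum_r\pi(r)g(r)=\E\ln(MW_\tau^1)\ge\ln(Mw_0)>0.
\]
Combining the last two displays and letting $M\to\infty$ and then $k\to\infty$, we obtain \eqref{mustgrow}.

Conditions (a) and (b) with $\xi=\delta_p$ give $e(p,p,\cdot)\equiv1$, so $g(p)=0$.
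For $r\ne p$, apply \eqref{mustgrow} to $\pi=(1-s)\delta_p+s\delta_r$.
This gives $g(r)\ge\KL(r\|(1-s)p+sr)$.
Letting $s\to0$, we find that $g(r)\ge\KL(r\|p)$ for all $r$.
By \eqref{DV}, the cost $c(r)=\sum_yp(y)e(r,p,y)$ is then at least $1$ for all $r$.

On the other hand, condition (b) for the prior in \eqref{mask} with $w=w_0$ gives $w_0c(r)+(1-w_0)c(r')=1$.
Hence $c(r)=1$, and $\tilde r(y)=p(y)e(r,p,y)$ is a probability vector.
Since $\KL(r\|\tilde r)=\KL(r\|p)-g(r)\le0$, we conclude that $\tilde r=r$.
This is the required formula for $e$.

Now (b) shows that $S(\xi)$ is the mean of $\xi$ whenever $S(\xi)$ has positive coordinates.
For an arbitrary $\xi$, put $\xi_s=(1-s)\delta_p+s\xi$.
The set of $s\in[0,1)$ for which $S(\xi_s)$ is the mean of $\xi_s$ contains $0$ and is closed in $[0,1)$.
It is also open, because these means have positive coordinates and $S$ is continuous.
So it is the whole of $[0,1)$, and it remains to let $s\to1$.
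\end{proof}

Thus every common stake $\nu\in(0,1]$ gives convergence of forecasts under the conditions of \cite{BSZ24}, but only $\nu=1$ gives an optimal price.

\section{Extension: continuous-time forecasts when no agent is right}
\label{sec:ext}

For expectations, the assumption that some agent is right can be replaced by a bound on the error of the best agent.
We prove this in the continuous-time model of \cite{BSZ24}, which includes the discrete-time one.

Consider the language of Remark~\ref{rem:means} and a filtration $(\F_s)_{s\ge0}$ satisfying the usual conditions.
Outcomes $Y_t\in\Delta^N$ are revealed at integer times.
Let $\mu_s=\E(Y_{[s]+1}\mid\F_s)$ be taken right-continuous, and let the forecasts $\lambda_s^m\in\Delta^N$ be progressively measurable.
Fix a measure $G$ on $[0,\infty)$ with $G([t,t+1))=1$ for all integers $t\ge0$.
The agents start with $W_0^m=1/M$ and spend their whole wealth during each round at the pace $G$, so that
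\[
\bl_s=\sum_mW_{[s]}^m\lambda_s^m,\qquad W_{t+1}^m=W_t^m\sum_{i=1}^NY_{t+1}^i\int_{[t,t+1)}\frac{\lambda_s^{mi}}{\bl_s^i}\,G(ds),
\]
with the same convention as in \eqref{parimutuel}.

For $b\in[0,\infty)$ and an integer $T\ge1$, admit all environments in which some agent $j$ satisfies
\begin{equation}
\label{error}
\E\int_{[0,T)}\KL(\mu_s\|\lambda_s^j)\,G(ds)\le b.
\end{equation}
A rule chooses $\alpha_s$, measurably in time and in the observations, from the forecasts and outcomes seen up to time $s$.
Its loss is $\E\int_{[0,T)}\ell(\alpha_s,\mu_s)\,G(ds)$.
Let $V_b(M,T)$ be the minimax loss over all rules, and $V_b^\circ(M,T)$ the minimax loss over the rules $\alpha_s=\varphi(\bl_s)$.
Note that the market does not depend on $b$.

\begin{theorem}
For every decision problem, the following holds.

\smallskip
1) For all $M\ge2$, $T\ge1$ and $b\ge0$,
\[
V_b(M,T)\le V_b^\circ(M,T)\le T\,D\Bigl(\frac{\ln M+b}{T}\Bigr).
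\]

2) If $M,T\to\infty$ and $b$ varies so that $(\ln M+b)/T\to\rho\in(0,\infty)$, then $V_b(M,T)/T$ and $V_b^\circ(M,T)/T$ both tend to $D(\rho)$.
For quadratic loss, $V_b(M,T)\ge c_M\,T D((\ln M+b)/T)$ for all $M$, $T$ and $b$.
\end{theorem}

\begin{proof}
1) As in \cite{BSZ24}, the concavity of the logarithm gives
\[
\ln W_{t+1}^j-\ln W_t^j\ge\int_{[t,t+1)}\sum_iY_{t+1}^i\ln\frac{\lambda_s^{ji}}{\bl_s^i}\,G(ds).
\]
Suppose that $\ln W_t^j$ is integrable.
The logarithms under the integral do not exceed $-\ln W_t^j$, so we may use Fubini's theorem and condition on $\F_s$.
This yields
\[
\E\ln W_{t+1}^j-\E\ln W_t^j\ge\E\int_{[t,t+1)}\bigl(\KL(\mu_s\|\bl_s)-\KL(\mu_s\|\lambda_s^j)\bigr)\,G(ds).
\]
By \eqref{error} and induction, $\ln W_t^j$ is integrable for all $t\le T$.
Summing over $t$ and using $W_T^j\le1$, we obtain
\[
\E\int_{[0,T)}\KL(\mu_s\|\bl_s)\,G(ds)\le\ln M+b.
\]
Since $K(r,Q^p)=\KL(r\|p)$, it remains to apply Lemma~\ref{lem:upper} with a supporting line of $D$ at the point $(\ln M+b)/T$.

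\medskip
2) Let us show that Lemma~\ref{lem:lower} holds for $V_b$, with the same $\eta$, when $\ln M$ in \eqref{rate} is replaced by $\ln M+b$.
We use environments in which the filtration and the forecasts are constant during each round.
Then a lower bound for the expected loss at each moment of a round is also a lower bound for its integral over the round.

Put $\beta=b/(\ln M+b)$ and modify the construction in that lemma as follows.
Each round is declared \emph{blind} with probability $\beta$, independently of everything else, and the rule is told whether it is blind.
The other rounds are unchanged, so $\mu_t=\lambda_t^J$ in them.
In a blind round, all agents forecast the mean of $\pi_{k_t}$, the vector $\mu_t$ is drawn afresh from $\pi_{k_t}$ and is not shown to the rule, and $Y_{t+1}$ is drawn from $Q^{\mu_t}$.

By Remark~\ref{rem:means}, given $J=j$, the left-hand side of \eqref{error} equals $\beta T\bar I\le\beta(\ln M+b)=b$.
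So these environments are admitted.
In a blind round, the expected loss of any rule is at least $\bar B$.
Blind rounds carry no information about $J$ and contribute the factor $1$ to every $Z_t^m$.
Consequently,
\[
\E(Z_t^J)^\epsilon\le\exp\bigl(\epsilon(1+\epsilon)n^\epsilon(1-\beta)T\bar I\bigr)\le M^{\epsilon(1-\epsilon)},
\]
and the bounds for the other rounds follow as before.
This proves the modified lemma.
The claim now follows by repeating the proofs of the second part of Theorem~\ref{th1} and of Theorem~\ref{th2} with $\ln M+b$ in place of $\ln M$.
\end{proof}

\end{document}
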